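# On the need for a penalty in the simplicial algorithm with ω-k-section

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kuno and Ishihama proved that the simplicial algorithm with ω-k-section converges for strictly convex maximization over a polytope, provided that a penalty term is added to the usual linear programming relaxation. In this paper, we determine the values of $k$ for which the penalty can be dropped from their theorem. It can for $k=2$. For every $k\ge3$, we construct an instance with real data in dimension at most $3k+366$, with a strongly convex $C^2$ objective function, on which the unpenalized algorithm never terminates and never exceeds half the optimal value. This holds for every tolerance in $[0,1]$ and every choice of basic optimal solutions. On the same instance, the number of iterations of the penalized algorithm tends to infinity with the penalty constant.

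**Key words:** Global optimization, strictly convex maximization, branch-and-bound, simplicial algorithm, ω-k-section, counterexample.

## 1 Introduction

The simplicial algorithm of Horst [1] bounds a convex function on a simplex by maximizing its concave envelope over the feasible part of the simplex. Under the ω-subdivision rule, the simplex is then split at the maximum point $\omega$ into as many as $n+1$ pieces. Locatelli-Raber [5] proved that this procedure converges. Kuno-Buckland [3] gave another proof and introduced ω-bisection, which creates only two pieces. Kuno-Ishihama [4] joined the two rules in one family, ω-k-section, and proved convergence for every $k\ge2$ when the objective function is strictly convex.

Unlike [5], the papers [3, 4] do not analyze the usual relaxation. The feasible set is relaxed in [3]. In [4], the point $\omega$ may leave the simplex at a price set by a penalty constant $M$. The later algorithm of Kuno [2] also changes the bounding process. The theorem of [4] holds for all sufficiently large $M$, and on any fixed simplex meeting the feasible set, a large $M$ gives exactly the usual relaxation. In view of [5], it is natural to expect that the penalty is only a device of the proof. To our knowledge, this has not been decided even for ω-bisection.

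We show that the expectation is right for $k=2$ and wrong for every fixed $k\ge3$ in sufficiently high dimension. Thus, for strictly convex functions and the usual relaxation, the two ends of the family converge while the rules between them can fail. In this respect ω-bisection, which performed best in the experiments of [4], is also distinguished theoretically.

In Section 2, we recall the algorithm and the two relaxations. Section 3 proves convergence for $k=2$. In Section 4, we construct a covering problem that reproduces itself on a smaller scale. In Section 5, we show that ω-k-section follows this reproduction forever when $k\ge3$, and draw the consequence for large $M$. Section 6 contains concluding remarks.

## 2 The simplicial algorithm and its two relaxations

We maximize a strictly convex function $f$ over a polytope $D=\{x\in\mathbb R^n\mid Ax\le b\}$. As in [4], we assume that $D$ lies in a given $n$-simplex $\Delta^1$, that $0$ is an interior point of $D$, and that $f$ is defined on an open convex set containing $\Delta^1$ and is nonnegative on $\Delta^1$.

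LINEAR PROGRAMMING RELAXATIONS

Let $\Delta\subset\Delta^1$ be an $n$-simplex with vertices $v_j$. The concave envelope $g$ of $f$ on $\Delta$ is the affine function that agrees with $f$ at the $v_j$. The usual relaxation is

$$
(\mathrm{LP})\quad \max\Big\{\sum_j\lambda_jf(v_j)\ \Big|\ \sum_j\lambda_jAv_j\le b,\ \sum_j\lambda_j=1,\ \lambda\ge0\Big\}.
$$

Its basic feasible solutions correspond to the vertices of $D\cap\Delta$. The relaxation of [4] is

$$
(\mathrm{PL})\quad \max\Big\{\sum_j\lambda_jf(v_j)-M\tau\ \Big|\ \sum_j\lambda_jAv_j\le b,\ \sum_j\lambda_j+\tau=1,\ \lambda\ge0,\ \tau\ge0\Big\}.
$$

In either case, we call the optimal value the *bound* of $\Delta$. For an optimal $\lambda$, we put $\omega=\sum_j\lambda_jv_j$ and $J=\{j\mid\lambda_j>0\}$.

OUTLINE OF THE ALGORITHM

For each $K\subset J$ with $|K|=\min\{k,|J|\}$, let

$$
u_K=\frac{\sum_{j\in K}\lambda_jv_j}{\sum_{j\in K}\lambda_j},\qquad \rho_K=\min_{j\in K}\|v_j-u_K\|.
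$$

The *ω-k-section rule* takes a set $K$ with the largest $\rho_K$. For each $j\in K$, it creates a child of $\Delta$ by replacing $v_j$ with $u_K$.

The algorithm starts with the list $\{\Delta^1\}$ and the incumbent $0$. It solves the relaxation of each new simplex and makes $\omega$ the incumbent if this is an improvement. It discards every simplex that is found not to meet $D$, or whose bound is less than the incumbent value plus a tolerance $\varepsilon\ge0$. It then replaces a remaining simplex of largest bound by its children, and it stops when the list is empty.

We call the algorithm *unpenalized* if it uses (LP), and *penalized* if it uses (PL). By [4, Theorem 4.4 and Corollary 4.5], for all sufficiently large $M$ the penalized algorithm has the following property.

**(C)** If $\varepsilon>0$, it terminates with an $\varepsilon$-optimal solution. If $\varepsilon=0$, its output, or else every accumulation point of its incumbents, is optimal.

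## 3 Convergence of ω-bisection without penalty

The proof in [4] rests on a uniform bound for the dual solutions, which the penalty supplies. In the spirit of [5], we look instead at the vertices that are eventually never replaced.

**Lemma 3.1.** *Let $\varepsilon>0$. There is no infinite sequence $\Delta^1\supset\Delta^2\supset\cdots$, generated by ω-bisection with* (LP)*, such that $g^i(\omega^i)-f(\omega^i)\ge\varepsilon$ for every $i$.*

*Proof.* Suppose there is one, and let $L$ be a Lipschitz constant of $f$ on $\Delta^1$. Fix $i$ and let $\lambda_l$ be a largest weight. Then $\rho_{\{j,l\}}\ge\lambda_j\|v_j-v_l\|$ for $j\in J\setminus\{l\}$, so

$$
\varepsilon\le 2L\sum_j\lambda_j\|v_j-v_l\|\le 2Ln\max_K\rho_K .
$$

Hence the subdivision point $u^i$ is the midpoint of a segment of length $\varepsilon/(Ln)$ in $\Delta^i$. Every accumulation point of $\{u^i\}$ is therefore the midpoint of a nondegenerate segment in $\Delta^\infty=\bigcap_i\Delta^i$.

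Let $W$ be the set of vertices that are eventually never replaced. Along a subsequence all vertices converge, and their limits span $\Delta^\infty$. Each limit outside $W$ is an accumulation point of $\{u^i\}$, so it is not extreme. Thus $\Delta^\infty=\operatorname{conv}W$. This set meets $D$ by compactness.

Let $(\mu,\nu)$ be an optimal dual solution of (LP) restricted to the vertices in $W$, and put $h(x)=\mu Ax+\nu$. Then $h\ge f$ on $W$, and hence on $\Delta^\infty$. By strict convexity, $h>f$ at every accumulation point of $\{u^i\}$. Therefore, for large $i$, we have $h>f$ at every vertex of $\Delta^i$ outside $W$.

It follows that $(\mu,\nu)$ is dual feasible for $\Delta^i$. It is optimal, because the restricted primal solution has the same value. By complementary slackness, only vertices in $W$ have positive weight. One of them is then replaced, a contradiction. □

**Theorem 3.2.** *For $k=2$, the unpenalized algorithm has property* (C).

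*Proof.* Let $\beta^i$ be the selected bound and $\alpha^i$ the incumbent value at iteration $i$. Suppose the algorithm does not terminate. If $\inf_i(\beta^i-\alpha^i)>0$, König's lemma gives a nested sequence excluded by Lemma 3.1. Hence the infimum is zero, which is possible only if $\varepsilon=0$. In that case $\beta^i$ is at least the optimal value, so $\alpha^i$ increases to the optimal value. If the algorithm terminates, the claim follows from the discarding rule. □

## 4 A self-reproducing covering problem

In our example, almost all the weight of $\omega$ lies on two distant vertices, and the other vertices with positive weight cluster around $\omega$. The relaxation then reduces to a covering problem

$$
\min\Big\{\sum_j\pi_jt_j\ \Big|\ \sum_jt_jy_j-w\in C^3,\ t\ge0\Big\}. \tag{1}
$$

Here $C\subset\mathbb R^d$ is a polyhedral cone and $C^3=C\times C\times C$. The *columns* $y_j$ and the *demand* $w$ lie in $\mathbb R^{3d}$ and together form a *system*. We call $\sum_jt_jy_j-w$ the *surplus* of $t$.

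Subdivision will perform two operations on a system. It subtracts part of an optimal solution from the demand, or it exchanges a column for the optimal surplus. In this section, we find a system on which these operations can be repeated forever with summable weights $t$.

THE CONE

Fix an integer $d\ge120$, and let $\theta=4d/15\ge32$. We identify $\mathbb R^3$ with the first three coordinates of $\mathbb R^d$. A bar denotes the change of sign of the first coordinate. Let

$$
h=(0,0,1),\quad p=\tfrac9{16}(1,1,1),\quad q=\tfrac1{16}(-15,3,19),\quad s=\tfrac1{28}(5,-3,9),\quad c=\tfrac4{27}\bar p .
$$

With $\gamma=3/(2(d-1))$, let

$$
e_1=(0,\tfrac32,1,0,\dots,0),\qquad e_2=\bar e_3=(\tfrac1d,-\gamma,1,-\tfrac12,\dots,-\tfrac12).
$$

For $4\le l\le d$, let $e_l$ be $(0,-\gamma,1,0,\dots,0)$ plus the $l$th unit vector. The $e_l$ form a basis of $\mathbb R^d$, and their mean is $h$. Direct computation gives

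$$
\tfrac23p+q=h+\bar p,\quad \tfrac47q+2s=h+\bar s,\quad 4c+\tfrac73s=h+\bar c,\quad \tfrac{21}4s+\tfrac12e_1=h+\bar q. \tag{2}
$$

In each identity, the three vectors other than $h$ are linearly independent.

Let $C$ be the cone generated by $p,q,s,\bar p,\bar q,\bar s$ and the vectors $e_l'=(4e_l-h)/3$. It is invariant under the bar, and it contains $h$ and every $e_l$ in its interior. We use five linear forms, which depend only on the first three coordinates:

$$
\mu_0=(0,0,1),\quad \mu_1=\tfrac19(8,-7,15),\quad \mu_2=\tfrac1{105}(294,320,270),\quad \mu_3=\tfrac13(-18,-1,19),
$$

$$
\mu_4=\big(-\tfrac{119}{20},-\tfrac72,\tfrac{21}4\big)+\tfrac\theta{30}(-21,10,15).
$$

Table 1: Values of the forms (+ denotes a positive number).

| | $p$ | $\bar p$ | $q$ | $\bar q$ | $s$ | $\bar s$ | $c$ | $h$ | $e_1$ |
|---|---|---|---|---|---|---|---|---|---|
| $\mu_1$ | 1 | 0 | 1 | 8/3 | 7/9 | 29/63 | 0 | 5/3 | 1/2 |
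| $\mu_2$ | 663/140 | 111/70 | 1 | 25/4 | 1 | 0 | 74/315 | 18/7 | 50/7 |
| $\mu_3$ | 0 | 27/4 | 157/12 | 11/6 | 1 | 22/7 | 1 | 19/3 | 35/6 |
| $\mu_4$ | $3(2\theta-63)/80$ | + | + | 0 | 1 | + | + | $21/4+\theta/2$ | $\theta$ |

**Lemma 4.1.** *The form $\mu_0$ is positive on all generators of $C$. The forms $\mu_1,\mu_2,\mu_3,\mu_4$ vanish on $\bar p,\bar s,p,\bar q$, respectively, and are positive on the other generators. Moreover, $\mu_i(e_l)<\theta$ unless $(i,l)=(4,1)$.*

*Proof.* The claims on $\mu_0$ are clear. Table 1 covers the six generators $p,\dots,\bar s$ as well as $e_1$ and $e_1'$. For $l\ge2$, the first two coordinates of $e_l$ and $e_l'$ have modulus below $1/50$, and the third is $1$. Hence $\mu_i(e_l)$ and $\mu_i(e_l')$ differ from $\mu_i(h)$ by less than $\mu_i(h)/10$, which suffices. □

THE SYSTEM AND ITS FIVE STAGES

For $r>0$, let $\mathcal S(0,r)$ be the system with $3d+9$ columns in Table 2, where $l=1,\dots,d$.

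Table 2: The system $\mathcal S(0,r)$.

| | block 1 | block 2 | block 3 |
|---|---|---|---|
| $P^1$ | 0 | 0 | $p/r$ |
| $Q^1$ | $h/2$ | 0 | $q/r$ |
| $S^1$ | $h/7$ | 0 | $s/r$ |
| $E^1_l$ | $e_l/(4\theta r)$ | 0 | $c/r$ |
| $P^2$ | $\bar p$ | 0 | 0 |
| $Q^2$ | $\bar q$ | $h/2$ | 0 |
| $S^2$ | $\bar s$ | $h/7$ | 0 |
| $E^2_l$ | $\bar c$ | $e_l/(2\theta r)$ | 0 |
| $P^3$ | 0 | $p$ | 0 |
| $Q^3$ | 0 | $q$ | $h/2$ |
| $S^3$ | 0 | $s$ | $h/7$ |
| $E^3_l$ | 0 | $c$ | $e_l/(\theta r)$ |
| $w$ | $h$ | $h$ | $h+4\theta c$ |

We perturb this system in three ways, with parameters that do not depend on $l$.

- Each of the twelve column entries formed from $p,q,s,c$ is multiplied by its own scalar factor $1+\zeta$.
- A vector of $\mathbb R^3$ is added to each of the six entries $h/2$ and $h/7$, and to each block of $w$.
- In each of the three lines $E^j_l$, the vector $e_l$ is replaced by $(1+\zeta)e_l+\zeta'$, with $\zeta\in\mathbb R$ and $\zeta'\in\mathbb R^3$.

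We collect all these parameters in $\xi\in\mathbb R^{51}$ and denote the result by $\mathcal S(\xi,r)$.

A *round* applies the five stages of Table 3 to $\mathcal S(\xi,r)$ in order. Each stage uses a feasible solution $t$ of the current system. Its support consists of the listed columns and all the $E^2_l$. The table gives the limit of $t_j/r$ as $(\xi,r)\to0$. For each $E^2_l$, this limit is $2\theta/d=8/15$.

Table 3: The stages of a round.

| stage | limits of $t_j/r$ | ray | operation |
|---|---|---|---|
| 0 | $P^1$: 2/3, $Q^1$: 1, every $E^1_l$: 16/15 | $\bar p$ | subtract $\sum_l t_{E^1_l}E^1_l$ from $w$ |
| 1 | $P^1$: 2/3, $Q^1$: 1 | $\bar p$ | exchange $P^1$ for the surplus $P^4$ |
| 2 | $Q^1$: 4/7, $S^1$: 2 | $\bar s$ | exchange $Q^1$ for the surplus $S^4$ |
| 3 | one $E^1_l$: 4, $S^1$: 7/3 | $\bar c$ | exchange each $E^1_l$ for its surplus $E^4_l$ |
| 4 | $S^1$: 21/4, $E^3_1$: $\theta/2$ | $\bar q$ | exchange $S^1$ for the surplus $Q^4$ |

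Stage 3 thus has $d$ solutions, one for each $l$. We write $R$ for the set of columns exchanged in a stage, and $t^j$ for the solution belonging to $j\in R$. In stage 0, $R$ is empty.

**Lemma 4.2.** *For small $\xi$ and $r>0$, feasible solutions as in Table 3 exist. After the round, the linear automorphism*

$$
(y^{(1)},y^{(2)},y^{(3)})\mapsto\big(\bar y^{(2)},\ \bar y^{(3)},\ (2/r)\,\bar y^{(1)}\big) \tag{3}
$$

*of $C^3$ maps the resulting system onto $\mathcal S(F(\xi,r),r/2)$, up to the numbering of the columns. The map $F$ is analytic near $(0,0)$, and $F(0,0)=0$.*

*Proof.* We require the surplus to vanish in block 2 and to equal $\sigma$ times the listed ray in block 3. In stage 0, we also require it to vanish in block 1. All vectors involved in block 3 lie in $\mathbb R^3$, so these are square linear equations in $(t/r,\sigma)$. Their coefficients are analytic at $(\xi,r)=(0,0)$. At that point the matrix is block triangular and nonsingular. By (2) and $\sum_le_l=dh$, the solution there is the one in Table 3, with $\sigma=1$. Hence the solution is analytic and positive nearby.

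For stages 1–4, this argument uses the demand left by stage 0. Its first block equals the contribution of $Q^1$ and the $E^2_l$ in stage 0. Its three blocks therefore lie in $\mathbb R^3$, and it has the form

$$
\Big(\tfrac r2\,(h+4\theta\bar c+o(1)),\ \ h+o(1),\ \ h+o(1)\Big).
$$

Here and in the rest of this proof, $o(1)$ denotes an analytic function of $(\xi,r)$ vanishing at the origin.

It remains to compute the first block of the surplus in stages 1–4. The solution of stage 1 is that of stage 0 with the $E^1_l$ omitted, so this block is exactly zero. In stages 2 and 4, it lies in $\mathbb R^3$ and equals, respectively,

$$
r\big((\tfrac27+\tfrac27-\tfrac12)h+o(1)\big)=\tfrac r2\big(\tfrac h7+o(1)\big),\qquad
r\big((\tfrac34-\tfrac12)h+o(1)\big)=\tfrac r2\big(\tfrac h2+o(1)\big).
$$

In stage 3, the equations do not depend on $l$. The first block is $((1+o(1))e_l+o(1))/\theta$, where the last term lies in $\mathbb R^3$ and neither error depends on $l$.

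All these vectors belong to $C$, which proves feasibility. Comparison with Table 2 shows that (3) maps the columns with superscripts $2,3,4$ to those with superscripts $1,2,3$ for the parameter $r/2$. It also maps the demand to the required form. □

The solutions remain optimal for all costs near $1$.

**Lemma 4.3.** *There is an $\eta>0$, depending only on $d$, with the following property. In any stage, suppose that $\|\xi\|,r\le\eta$, that $|\pi_j-1|\le\eta$ for $j\notin R$, and that $|\min_{j\in R}\pi_j-1|\le\eta$ if $R\ne\emptyset$. In stage 0, the solution above is then the only optimal solution of* (1)*. In the other stages, the optimal set is the convex hull of those $t^j$, $j\in R$, for which $\pi_j$ is least.*

*Proof.* Consider the following linear form $\mu$ on $\mathbb R^{3d}$:

$$
(4\theta\mu_0,\,2\theta\mu_0,\,\mu_1)\ \text{ in stage }0,\qquad (0,\,2\theta\mu_0,\,\mu_i)\ \text{ in stage }i\ge1 .
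$$

By Table 1 and Lemma 4.1, as $(\xi,r)\to0$, the value $\mu(ry_j)$ tends to $1$ for the columns in the support. It tends to a limit below $1$ for every other column outside $R$. In particular, the limit is $0$ for the columns created earlier in the round, which are bounded. On each block where $\mu$ is nonzero, it is positive on all generators of $C$, except the one along the listed ray in block 3.

The square matrix in the proof of Lemma 4.2 is nonsingular. We can therefore perturb the nonzero blocks of $\mu$ slightly so that $\mu$ still vanishes on that ray and $\mu(ry_j)=\pi_j$ on the support. In stage 3, we prescribe the value $\min_{j\in R}\pi_j$ for the $E^1_l$, which differ only in block 1. For small $\eta$, the strict inequalities persist.

Thus $r\mu$ is an optimal dual solution. By complementary slackness, every optimal $t$ uses only columns with $\mu(ry_j)=\pi_j$ and satisfies the square equations, with the variables of the $E_l^1$ added together in stage 3. This gives the assertion. □

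To repeat the round indefinitely, we need an orbit along which $\xi$ stays small. We obtain it by the classical Lyapunov–Perron method.

**Lemma 4.4.** *For all sufficiently large $i$, there are $\xi_i$ such that $\xi_{i+1}=F(\xi_i,2^{-i})$ and $\xi_i\to0$.*

*Proof.* Write $F(\xi,r)=B\xi+G(\xi,r)$, where $G=O(|r|+\|\xi\|^2)$ and $\partial G/\partial\xi$ vanishes at the origin. Choose $\varrho\in(1/2,1)$ that is not the modulus of an eigenvalue of $B$. Let $\Pi_-$ and $\Pi_+$ be the spectral projections for the moduli below and above $\varrho$.

For sequences $(\xi_i)_{i\ge i_0}$ with the norm $\sup_i\varrho^{-i}\|\xi_i\|$, put $G_j=G(\xi_j,2^{-j})$ and

$$
(\Phi\xi)_i=\sum_{i_0\le j<i}B^{i-1-j}\Pi_-G_j-\sum_{j\ge i}B^{i-1-j}\Pi_+G_j,
$$

where negative powers are taken on the range of $\Pi_+$. By the choice of $\varrho$, the right-hand side is a bounded linear function of $(G_j)$ in this norm, uniformly in $i_0$. On the unit ball, both the norm and the Lipschitz constant of $(\xi_j)\mapsto(G_j)$ tend to zero as $i_0\to\infty$. Hence $\Phi$ is a contraction of the unit ball for large $i_0$. Its fixed point satisfies $\xi_{i+1}=B\xi_i+G_i$. □

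## 5 Failure of ω-k-section for k ≥ 3

We can now state the main result. The least admissible $d$ in it gives $n\le3k+366$.

**Theorem 5.1.** *Let $k\ge3$, and let $d\ge120$ be a multiple of $k-1$. There is an instance in dimension $n=3d+12$ that satisfies the assumptions of Section 2, has a strongly convex $C^2$ objective function and optimal value $10$, and has the following property. For every $\varepsilon\in[0,1]$, the unpenalized algorithm with ω-k-section does not terminate, and its incumbent value never exceeds $5$. This holds whichever basic optimal solutions of* (LP) *are used and however ties are broken.*

SIMPLICES THAT REPRESENT A SYSTEM

We first work in $\mathbb R^{3d+10}$, with points $x=(x_0,x',x'')\in\mathbb R\times\mathbb R^{3d}\times\mathbb R^9$. Let

$$
\Gamma=\{x\mid x_0\le0,\ x'\in C^3\},\qquad f(x)=\|x\|^2+\Lambda\max\{x_0,0\}^3,\qquad z=(1,0,0),
$$

where $\Lambda$ will be large. For the moment, $\Gamma$ plays the role of $D$ in (LP).

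A simplex $\Delta$ with vertices $a,z,v_1,\dots,v_{3d+9}$ *represents* a system, with positive *masses* $\kappa_0,\kappa_1,\dots$, if

$$
\kappa_0a=(-\tfrac23,-w,*),\qquad \kappa_jv_j=(0,y_j,*),
$$

where $*$ is arbitrary. For $t\ge0$ and a set $N$ of columns, let $\kappa(t)=\kappa_0+\frac23+\sum_jt_j\kappa_j$ and

$$
x(t)=\frac{\kappa_0a+\frac23z+\sum_jt_j\kappa_jv_j}{\kappa(t)},\qquad
a_N(t)=\frac{\kappa_0a+\sum_{j\in N}t_j\kappa_jv_j}{\kappa_0+\sum_{j\in N}t_j\kappa_j}.
$$

The section $\Sigma=\Delta\cap\{x_0=0\}$ is the convex hull of $x(0)$ and the $v_j$. The $x'$-part of $\kappa(t)x(t)$ is the surplus of $t$. Hence $x(t)\in\Gamma$ if and only if $t$ is feasible for (1).

The operations of Table 3 correspond to replacements of vertices:

- In stage 0, replace $a$ by $a_N(t)$ with $N=\{E^1_1,\dots,E^1_d\}$.
- In the other stages, replace $v_j$ by $x(t^j)$ for every $j\in R$.

The mass of a new vertex is the denominator in its definition. We call the resulting simplex the *successor* of $\Delta$. A linear automorphism of $C^3$ does not change the solutions of (1), so we allow systems to be represented up to such a map.

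**Lemma 5.2.** *There are $\Lambda\ge30$ and $\delta>0$, depending only on $k$ and $d$, with the following property. Let $\Delta$ represent the system at the beginning of a stage of a round on $\mathcal S(\xi,r)$, and suppose that*

$$
\|\xi\|,\ r,\ |\kappa_0-\tfrac13|,\ \max_{j\ge1}|\kappa_j-1|,\ \max_{x\in\Sigma}\|x\|\ \le\delta,\qquad \operatorname{diam}\Sigma\le r^2. \tag{4}
$$

*Then, for any choice of basic optimal solutions and any tie-breaking, the successor of $\Delta$ is a descendant of $\Delta$ under ω-k-section. Every simplex subdivided on the way has bound at least $\Lambda/2$.*

*Proof.* We determine the subdivision points, specify the children to follow, and then verify that the relaxation has the expected solutions. In this proof, $o(1)$ refers to $\delta\to0$.

*Step 1: the subdivision point.* Let $t$ be a solution of the stage. Split its support into $N$ and $I$. Suppose that the current simplex has $a_N=a_N(t)$, $z$ and the $v_j$, $j\in I$, among its vertices, and that $\omega=x(t)$. These are then exactly the vertices of positive weight.

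If $|I|\le k-2$, the subdivision point is $\omega$. Otherwise there are three kinds of sets $K$.

- If $K$ contains both or neither of $a_N$ and $z$, then $u_K\in\Sigma$. Since $k\ge3$, the set $K$ contains some $v_j$, which also lies in $\Sigma$. Hence $\rho_K\le r^2$.
- If $K$ consists of $a_N$ and a set $H\subset I$ of $k-1$ columns, then $u_K=a_{N\cup H}$. Since $\|v_j-a_N\|=2+o(1)$ and $\kappa_0=\frac13+o(1)$, we have $\rho_K=(6+o(1))\sum_{j\in H}t_j$.
- If $K$ consists of $z$ and such a set $H$, then likewise $\rho_K=(\frac32+o(1))\sum_{j\in H}t_j$.

Every positive $t_j$ is at least $r/2$. For small $\delta$, the rule therefore selects $a_{N\cup H}$, where $H$ consists of $k-1$ columns of $I$ with the largest limits of $t_j/r$.

*Step 2: the children.* In stage 0, the $E^1_l$ have the strictly largest limit, $16/15$, and their number is a multiple of $k-1$. Starting with $N=\emptyset$, we always follow the child in which $a_N$ is replaced. After $d/(k-1)$ subdivisions we reach the successor.

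In the other stages, whenever $\omega=x(t^j)$ with $j\in R$, we follow the child in which the vertex in position $j$ is replaced. The first time, we have $N=\emptyset$ and $|I|=d+2$. Both columns listed in Table 3 have limits above $8/15$, and $k-1\ge2$, so $j\in H$. Thus $v_j$ can be replaced by $a_H(t^j)$, and $a$ remains a vertex.

On later occasions, position $j$ holds some $a_N(t^j)$. By Step 1, this vertex can be replaced by $a_{N\cup H}(t^j)$ or, finally, by $x(t^j)$. In the last case we call $j$ *finished*. Each $j$ is finished after finitely many such steps, and the successor is reached when all are finished.

*Step 3: the relaxation.* Let $\Delta'$ be a simplex reached in this way before the successor. We must show that its $\omega$ is $x(t^j)$ for an unfinished $j$, or $x(t)$ in stage 0. Call these points the *candidates*. They lie in $\Delta'$, because the support of $t^j$ meets $R$ only in $j$.

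Let $g$ and $g'$ be the envelopes on $\Delta$ and $\Delta'$, extended affinely. Let $\beta$ be the largest value of $g'$ at a candidate. The weight of $z$ in a candidate exceeds $1/2$, so $\Lambda/2\le\beta\le\Lambda+1$.

At the vertices of $\Delta$ that have not been replaced, $g'=f$. Suppose a vertex $v$ has been replaced, and $u$ is now in its position. Then $u$ is a convex combination of $v$, with some weight $\lambda>0$, and of unreplaced vertices. Hence

$$
g'(v)=f(v)-\frac{g(u)-f(u)}{\lambda}\le f(v). \tag{5}
$$

Suppose that $v=v_j$ and $u=a_N(t^j)$. Then $\lambda\ge r$. Since $f=\|\cdot\|^2$ on $\{x_0\le0\}$, the difference $g(u)-f(u)$ is the variance of the combination defining $u$. This is at most its mean squared distance from $a$, which is $O(r)$. Thus $|g'(v_j)|$ is bounded by a constant depending only on $d$.

If instead $j$ is finished, then $\lambda=O(r)$ and $g(u)-f(u)\ge\Lambda/2-1$. In this case $g'(v_j)/\beta\to-\infty$ as $\delta\to0$.

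Choose $\Lambda$ large and then $\delta$ small. The costs

$$
\pi_j=\kappa_j\big(1-g'(v_j)/\beta\big)
$$

are then positive and satisfy the hypothesis of Lemma 4.3, and the least cost in $R$ is attained only at unfinished indices. Moreover,

$$
\kappa(t)\big(g'(x(t))-\beta\big)=\text{const}-\beta\sum_j\pi_jt_j .
$$

The maximum of the left-hand side over the candidates is zero. By Lemma 4.3, it follows that $g'(x(t))\le\beta$ for every feasible $t$, with equality exactly on the convex hull of some candidates.

The points of $\Sigma$ not of the form $x(t)$ are convex combinations of the $v_j$. There $g'<\beta$, since the costs are positive. A point of $\Gamma\cap\Delta$ with $x_0<0$ can be moved toward $z$, within $\Gamma\cap\Delta$, until it reaches $\Sigma$. This strictly increases $g'$, because by (5) $z$ is the only maximum point of $g'$ on $\Delta$.

Thus the maximum points of $g'$ on $\Gamma\cap\Delta$ form the convex hull of some candidates. The same is then true on $\Gamma\cap\Delta'$. Every basic optimal solution therefore gives a candidate, and the bound is $\beta\ge\Lambda/2$. □

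We are now in a position to assemble the instance.

*Proof of Theorem 5.1.* Let $r_i=2^{-i}$, take the orbit of Lemma 4.4, and let $i_0$ be large. Let $(y_j,w)$ be the system $\mathcal S(\xi_{i_0},r_{i_0})$. For a small $\zeta>0$, put

$$
a=(-2,-3\zeta w,0),\qquad v_j=(0,\zeta y_j,\zeta y_j'').
$$

Here $y_j''=0$ for the $3d$ columns of type $E$, and $y_j''$ runs through the unit vectors of $\mathbb R^9$ for the other nine columns.

The $3d$ vectors $r_{i_0}(y_j+w)$ of type $E$ form a matrix close to a nonsingular block triangular one. Hence $a$, $z$ and the $v_j$ span a full-dimensional simplex $\Delta^0$. It represents the system scaled by $\zeta$, with $\kappa_0=1/3$ and $\kappa_j=1$. We choose $\zeta$ so small that $\|a\|^2\le5$ and the section of $\Delta^0$ lies within $r_{i_0}^2/32$ of the origin.

*An infinite nested sequence.* We check by induction that (4) holds in every stage of every round $i\ge i_0$. The numbers $\kappa_0+\frac23$ and $\kappa_j$ stay at least $1$, and their maximum grows by a factor $1+O(r_i)$ in round $i$. Since $\sum_{i\ge i_0}r_i=2r_{i_0}$, the conditions on the masses persist. The sections are nested, so they stay near the origin.

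Let $\ell_i$ be the diameter of the section at the beginning of round $i$. During this round, $x(0)$ moves by $O(r_i\ell_i)$, and each new $v_j$ lies within $O(r_i\ell_i)$ of $x(0)$. In three rounds every $v_j$ is replaced. Therefore

$$
\ell_{i+3}=O(r_i\ell_i)\le\ell_i/64
$$

when $i_0$ is large. Since $\ell_i$ is nonincreasing and $\ell_{i_0}\le r_{i_0}^2/16$, we obtain $\ell_i\le r_i^2$ for all $i$.

Lemma 5.2 thus applies forever. Whatever choices the algorithm makes, $\Delta^0$ has an infinite chain of descendants with bounds at least $\Lambda/2\ge15$.

*A hidden optimal solution.* We add two coordinates, which vanish on $\Delta^0$, and keep the formula for $f$. Let $v_-$, $v_+$ and $v_*$ have new coordinates $(-3,1)$, $(4,1)$ and $(0,1)$, and all other coordinates zero. Put

$$
\Delta^1=\operatorname{conv}(\Delta^0\cup\{v_-,v_+\}).
$$

Let $D$ consist of the points of $\Delta^1$ that satisfy the constraints of $\Gamma$ and have a nonpositive first new coordinate.

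For a simplex $\Delta=\operatorname{conv}(\Delta'\cup\{v_-,v_+\})$ with $\Delta'\subset\Delta^0$, the homogeneity of the constraints gives

$$
D\cap\Delta=\operatorname{conv}\big((\Gamma\cap\Delta')\cup\{v_-,v_*\}\big).
$$

We have $f\le5$ on $\Gamma\cap\Delta^0$, $f(v_*)=1$ and $f(v_-)=10$. The optimal value is therefore $10$. However, the envelope on $\Delta$ satisfies

$$
g(v_*)=\tfrac47\cdot10+\tfrac37\cdot17=13>g(v_-).
$$

A basic optimal solution thus gives either $v_*$ or an optimal vertex of $\Gamma\cap\Delta'$. In both cases $f(\omega)\le5$. If the bound exceeds $13$, the second case occurs. The rule then acts on $\Delta'$ as before, and the children are again of the same form.

By induction on the iterations, the list always contains a member of the infinite chain, joined with $v_-$ and $v_+$. Its bound is at least $15>10+\varepsilon$, so it is never discarded. Hence the algorithm does not terminate. It subdivides only simplices with bound at least $15$, and it finds only points with $f(\omega)\le5$.

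It remains to place the origin. The barycenter of the vertices of type $E$ of $\Delta^0$ has its $x'$-part in the interior of $C^3$. A slight perturbation of it, with $x_0$ and the first new coordinate negative, is an interior point of $D$ with $f<5$. We translate this point to the origin, which affects neither (LP) nor the subdivision rule. The assumptions of Section 2 now hold, and the initial incumbent value is below $5$. □

DEPENDENCE ON THE PENALTY CONSTANT

The difference between $k=2$ and $k\ge3$ also appears in the penalized algorithm of [4].

**Corollary 5.3.** *Let the penalized algorithm use basic optimal solutions of* (PL).

*(a) For $k=2$, any fixed instance satisfying the assumptions of Section 2, and any $\varepsilon>0$, the number of iterations stays bounded as $M\to\infty$.*

*(b) For $k\ge3$, the instance of Theorem 5.1, and $\varepsilon\in[0,1]$, the number of iterations before the incumbent value exceeds $5$ tends to infinity as $M\to\infty$.*

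*Proof.* For a fixed simplex, the feasible set of (PL) has finitely many vertices. If (LP) is feasible, the two relaxations therefore have the same basic optimal solutions for all large $M$. If (LP) is infeasible, the value of (PL) is negative for all large $M$, and the simplex is discarded.

For (a), consider the tree of all finite sequences of the kind in Lemma 3.1, over all basic solutions and tie-breakings. It is finitely branching and has no infinite path, so it is finite. Apply the observation above to $\Delta^1$, to the simplices of this tree and to their children. For large $M$, the penalized algorithm subdivides only simplices of this tree, each at most once.

For (b), only finitely many simplices can occur in the first $T$ iterations of the unpenalized algorithm, and each contains the feasible point $v_*$. For large $M$, the first $T$ iterations of any penalized run are therefore those of an unpenalized run. Theorem 5.1 gives the claim. □

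## 6 Concluding remark

We have shown that the convergence theorem of [4] extends to the usual relaxation, in all dimensions, for $k=2$ and for no other fixed $k$. The reason can be seen in Step 1 of Lemma 5.2. For $k=2$, a large gap at $\omega$ forces a subdivision point far from both ends of its edge. For $k\ge3$, any set $K$ containing the two vertices responsible for the gap must contain a third vertex, and this one can make $\rho_K$ arbitrarily small.

The example has limitations. Its dimension is at least $372$, and its objective function is not quadratic. Its initial vertices come from a fixed point argument, so we do not know that they can be chosen rational. It remains open whether the failure can occur in low dimension, with rational data, or with a quadratic objective function.

## References

[1] Horst, R., "An algorithm for nonconvex programming problems", *Mathematical Programming* **10** (1976), 312–321.

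[2] Kuno, T., "A modified simplicial algorithm for convex maximization based on an extension of ω-subdivision", *Journal of Global Optimization* **71** (2018), 297–311.

[3] Kuno, T., and P.E.K. Buckland, "A convergent simplicial algorithm with ω-subdivision and ω-bisection strategies", *Journal of Global Optimization* **52** (2012), 371–390.

[4] Kuno, T., and T. Ishihama, "A generalization of ω-subdivision ensuring convergence of the simplicial algorithm", *Computational Optimization and Applications* **64** (2016), 535–555.

[5] Locatelli, M., and U. Raber, "On convergence of the simplicial branch-and-bound algorithm based on ω-subdivisions", *Journal of Optimization Theory and Applications* **107** (2000), 69–79.
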